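# Optimality of Extrapolation among Convex Methods of Regularization for Generalized Inverses

Claude

*Autonomous unpublished manuscript*

We study methods for approximating $T^\dagger b$ which learn about a contraction $T$ between real Hilbert spaces only by minimizing $k$ adaptively chosen convex functionals $\phi(Tx)+\psi(x)$. For deterministic methods with prescribed condition numbers, in dimension at least $3k+2$, the least worst-case error is found exactly for two classes: operators with a given bound on $\|T^\dagger\|$, and solutions $T^*z$ with $\|z\|\le 1$. It is attained by a fixed linear combination of ordinary or iterated Tikhonov solutions. For noisy data the worst-case order is determined under all Hölder source conditions. It is never better than $\delta^{2k/(2k+1)}$, however large the condition numbers are. In high dimension the two exact bounds hold asymptotically for randomized methods, provided the problems are solved to a positive tolerance.

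## 1. Introduction

Let $T:H_1\to H_2$ be a linear operator between real Hilbert spaces, normalized so that $\|T\|\le1$, and let $T^\dagger b$ be the least squares solution of minimal norm of $Tx=b$. Tikhonov's approximation to $T^\dagger b$ is

$$u(\beta)=(T^*T+\beta I)^{-1}T^*b.\tag{1.1}$$

Accuracy requires a small $\beta$, while the condition number of the system can be as large as $1+1/\beta$. Groetsch and King [7] proposed to ease this conflict by solving several moderately conditioned systems and forming

$$\sum_{j=1}^k a_ju(\beta_j)\tag{1.2}$$

with Richardson's weights. The result coincides with nonstationary iterated Tikhonov regularization [9]. For smooth solutions and data with error $\delta$ it attains the order $\delta^{2k/(2k+1)}$ [8], whereas (1.1) saturates at $\delta^{2/3}$ [6]. Weights which minimize the residual are studied in [11, 12], and a recent implementation of extrapolation is given in [10].

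The underlying question is how much accuracy $k$ moderately conditioned problems can yield. There is no evident reason to use only problems of the form (1.1). One may instead

$$\text{minimize}\quad \phi(Tx)+\psi(x),\tag{1.3}$$

where $\phi$ and $\psi$ are proper, lower semicontinuous and convex, and are redesigned after each solution. Variable metric methods, reweighted least squares and Bregman iteration (see [16]) proceed in this way. If $\nabla\phi$ is $L$-Lipschitz and $\psi$ is $\mu$-strongly convex, we assign to (1.3) the condition number $\kappa=1+L/\mu$; for (1.1) this is $1+1/\beta$. Even a quadratic penalty contains a whole spectrum of parameters, so one problem (1.3) might conceivably do the work of many problems (1.1).

We show that in the worst case it cannot. Consider deterministic methods whose only access to $T$ is through $k$ problems (1.3), with prescribed condition numbers $\kappa_1,\dots,\kappa_k$, and suppose $\dim H_i\ge3k+2$. On the class $\|T^\dagger\|\le\chi$, $\|T^\dagger b\|\le1$, the least worst-case error is exactly

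$$\operatorname{sech}\Big(2\sum_{j=1}^k\operatorname{arsinh}\sqrt{\frac{\kappa_j}{\chi^2-1}}\,\Big).\tag{1.4}$$

On the class $T^\dagger b=T^*z$, $\|z\|\le1$, it is exactly

$$\Big(1+2\sum_{j=1}^k\sqrt{\kappa_j}\Big)^{-1}.\tag{1.5}$$

Both values are attained by (1.2) with explicit weights, or by its confluent form. For solutions $(T^*T)^\nu z$, $\|z\|\le 1$, noise level $\delta$ and $\kappa_j=\kappa$, the least worst-case error has the order

$$\delta^{2m/(2m+1)}+(k^2\kappa)^{-m},\qquad m=\min(\nu,k).\tag{1.6}$$

This remains true for $\kappa=\infty$, where we also admit nonsmooth problems with a coercive penalty and a misfit that is bounded below and bounded on bounded sets. Thus, in this model, changing the penalty or the misfit does not remove saturation. All three results follow from Theorem 2.1, which forces the output of an arbitrary method to be an extrapolate, up to an element of the nullspace.

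The closest earlier lower bounds concern more restricted information. Chou [3] and Nemirovsky [13, 14] proved that Krylov methods are essentially optimal among deterministic methods using matrix–vector products. This corresponds to $\kappa_j=1$, and (1.5) says that a problem of condition $\kappa$ is worth exactly $\sqrt\kappa$ pairs of products with $T$ and $T^*$. Dereziński, Epperly and Meyer [4] treat randomized methods using products, to within a factor of four in the number of products. Lower bounds for proximal steps in the Euclidean metric appear in [15, 17].

We take from these works the device of rotating a fixed hard problem against the method. There the device rests on the equivariance of products and shifted inverses under rotations. A general penalty has no such symmetry, and the solution of (1.3) need not lie in any Krylov space. Our main step is a fixed point argument which finds directions in which $\phi$ and $\psi$ act exactly as two scalars. An asymptotic reduction of nonlinear maps to scalars is familiar from the analysis of message passing algorithms [5].

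The bounds are taken over classes of operators which may have nullspaces, although Corollary 3.1 and Section 5 give versions for invertible operators. They do not apply to penalties built from prior knowledge of the singular vectors of $T$, or to special classes of solutions such as sparse vectors.

## 2. Reduction to Extrapolation

Regard $H_1$ and $H_2$ as subspaces of $H=H_1\oplus H_2$, and put $S(x,w)=(T^*w,-Tx)$. Then $S$ is a skew-adjoint contraction. The facts from convex analysis used below are in [2]. The optimality conditions for (1.3) are

$$T^*w\in\partial\psi(x),\qquad -w\in\partial\phi(Tx).\tag{2.1}$$

If (1.3) has condition number $\kappa$, divide it by $L$ and set $F_1=(\partial\psi)^{-1}$, $F_2(y)=-\nabla\phi(-y)$. By strong convexity and the Baillon–Haddad theorem, the maps $F_i:H_i\to H_i$ satisfy

$$\|F_iy-F_iy'\|^2\le\ell_i\langle F_iy-F_iy',\,y-y'\rangle,\qquad \ell_1=\kappa-1,\quad\ell_2=1.\tag{2.2}$$

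With $F=(F_1,F_2)$ and $v=(x,w)$, the conditions (2.1) become $v=F(Sv)$.

Any pair $F$ satisfying (2.2), whether or not it consists of gradients, will be termed a *call of condition* $\kappa\ge1$. Its *answer* is $(v,Sv)$, where $v=F(Sv)$. For $\kappa=1$ the map $F_1$ is constant, and such calls include the evaluation of $Tx$ and $T^*(b-Tx)$ at a chosen $x$. A *method* makes $k\ge1$ calls and returns a vector. Each call, and the vector returned, may depend in any way on $b$ and the earlier answers. Until Section 5 all methods are deterministic.

**LEMMA 2.1.** *For each skew-adjoint contraction $S$, the equation $v=F(Sv)$ has exactly one solution. If $v'=F(r')$, then*

$$\|v-v'\|\le\kappa\|Sv'-r'\|.\tag{2.3}$$

*Moreover $(1+\kappa)^{-1}\|F(0)\|\le\|v\|\le(1+\kappa)\|F(0)\|$, and $v$ is a Lipschitz function of $S$ with constant $\kappa(1+\kappa)\|F(0)\|$.*

*Proof.* The operator $F^{-1}-S$ is maximal monotone and strongly monotone, so it has a unique zero. By (2.2) and skewness,

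$$\|v-v'\|^2\le\kappa\langle v-v',Sv-r'\rangle=\kappa\langle v-v',Sv'-r'\rangle,$$

which gives (2.3). Taking $r'=0$ gives the upper bound, and the lower bound follows from $\|v-F(0)\|\le\kappa\|Sv\|$. For the last assertion take $r'=S'v'$, where $v'$ is the solution for $S'$. ∎

Fix a *model problem*, consisting of a contraction $T_0:M_1\to M_2$ and a vector $b_0\in M_2$. Let $S_0$ be the corresponding operator on $M=M_1\oplus M_2$, and let $c=(0,b_0)$. For $t_1,\dots,t_k\ge0$ put $q_j(\lambda)=\prod_{i\le j}(1+t_i\lambda)$ and

$$K_j=\{p(S_0)\,q_j(-S_0^2)^{-1}c:\ \deg p\le2j\}.\tag{2.4}$$

These spaces increase with $j$. Separating the odd and even parts of $p$ gives $K_j=X_j\oplus Y_j$, where

$$X_j=\{(p/q_j)(T_0^*T_0)T_0^*b_0:\deg p<j\},\qquad Y_j=\{(p/q_j)(T_0T_0^*)b_0:\deg p\le j\}.$$

We call the elements of $X_k$ *extrapolates*. Each is described by a *residual function*

$$f(\lambda)=1-\frac{\lambda p(\lambda)}{q_k(\lambda)}=\frac{P(\lambda)}{q_k(\lambda)},\qquad\deg P\le k,\quad P(0)=1.\tag{2.5}$$

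Its residual is $f(T_0T_0^*)b_0$, and its error is $f(T_0^*T_0)T_0^\dagger b_0$ when $b_0\in\mathscr D(T_0^\dagger)$. If the $t_j=1/\beta_j$ are positive and distinct, partial fractions show that it is the combination (1.2) with

$$a_j=P(-\beta_j)\prod_{i\ne j}\frac{\beta_i}{\beta_i-\beta_j}.\tag{2.6}$$

The choice $P=1$ is that of [7].

For arbitrary $t_j\ge0$, every extrapolate for a problem $(T,b)$ can be computed by $k$ affine calls of conditions $1+t_j$. First take $F_1y=t_1y$, $F_2y=y+b$. For $j>1$ take $F_1y=t_jy-z_{j-1}$, $F_2y=y$, where $z_j$ denotes the vector $T^*w$ in the $j$th answer. Then $z_j=(T^*T)^{j-1}q_j(T^*T)^{-1}T^*b$, and these vectors span the extrapolates.

We assume from now on that

$$c,\ S_0c,\ \dots,\ S_0^{2k}c\quad\text{are linearly independent.}\tag{2.7}$$

Otherwise $K_k$ is the whole cyclic subspace of $c$, and $T_0^\dagger b_0$ is itself an extrapolate. All isometries below are linear and map $M_i$, or a subspace of it, into $H_i$ for $i=1,2$.

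We first show how to answer one call. Fix $j<k$, the space $K=K_j$, an isometry $U:K\to H$, and a call $F$ of condition $\kappa$. Write $K(t)$ for $K_{j+1}$ with $t_{j+1}=t$, and $\tilde S$ for the compression of $S_0$ to $K(t)$.

Within $K(t)$, the space $K$ corresponds to the numerators $(1-ts^2)p(s)$ with $\deg p\le2j$. Neither $s^{2j+1}$ nor $s^{2j+2}$ has this form. Orthonormalizing the corresponding vectors against $K$ therefore gives unit vectors $\eta_i(t)\in M_i$, continuous in $t\ge0$, which span $K(t)\ominus K$.

Let $\theta\in\Omega=[0,\ell_1]\times[0,\ell_2]$ and $t=\theta_1\theta_2$. Let $e=(e_1,e_2)$ consist of unit vectors $e_i\in H_i$ orthogonal to $UK$. Extend $U$ to an isometry $V$ on $K(t)$ by $V\eta_i(t)=e_i$. The *trial answer* $(v,r)$ is defined by

$$v=F(r),\qquad r=V\tilde SV^*v.$$

By Lemma 2.1 it exists and depends continuously on $(\theta,e)$. Write $r=\rho+s_1e_1+s_2e_2$ with $\rho=(\rho_1,\rho_2)\in UK$, and set

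$$h_i=\langle v,e_i\rangle-\theta_is_i,\qquad g_i=\langle F_i\rho_i,e_i\rangle .$$

Since $v_i=F_i(\rho_i+s_ie_i)$, it follows from (2.2) that

$$h_i=g_i+(\vartheta_i-\theta_i)s_i\qquad\text{for some }\vartheta_i\in[0,\ell_i].\tag{2.8}$$

**LEMMA 2.2.** *The distance from $S_0V^*v$ to $K(t)$ is at most $(1+\kappa)|h|$, where $|h|^2=h_1^2+h_2^2$.*

*Proof.* Let $\Theta=\operatorname{diag}(\theta_1I,\theta_2I)$ and $\Theta'=\operatorname{diag}(\theta_2I,\theta_1I)$. Both preserve $K(t)$. If $B$ is $S_0$ or $\tilde S$, then $B\Theta=\Theta'B$, so $(\Theta B)^2=tB^2$ and

$$(I-\Theta B)^{-1}=(I+\Theta B)(I-tB^2)^{-1}.$$

This operator has norm at most $1+\kappa$. With $\xi=V^*v$, the definition of $h_i$ gives

$$(I-\Theta\tilde S)\xi=y+h_1\eta_1+h_2\eta_2,\qquad y\in K.$$

Put $\xi'=(I-\Theta S_0)^{-1}y$ and $y'=(I-tS_0^2)^{-1}y$. By (2.4), the vectors $y'$, $S_0y'$ and $S_0^2y'$ lie in $K(t)$. Hence so do

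$$\xi'=y'+\Theta S_0y'\qquad\text{and}\qquad S_0\xi'=S_0y'+\Theta'S_0^2y'.$$

Consequently $(I-\Theta\tilde S)\xi'=y$, and $\|S_0\xi-S_0\xi'\|\le\|\xi-\xi'\|\le(1+\kappa)|h|$. ∎

**LEMMA 2.3.** *Let $G_i\subset H_i$ be a subspace orthogonal to $UK$ whose dimension is finite, even, and greater than $\dim(K\cap M_i)$. Then there are $\theta\in\Omega$ and unit vectors $e_i\in G_i$ for which the trial answer satisfies*

$$S_0V^*v\in K(t),\qquad r=VS_0V^*v.\tag{2.9}$$

*Proof.* By Lemma 2.2 it suffices to obtain $h=0$. Let $P_i$ be the orthogonal projection onto $G_i$. Since the dimension is even, there is a skew-adjoint orthogonal map $J_i$ of $G_i$.

The set $P_iF_i(UK\cap H_i)$ is a Lipschitz image of a space of smaller dimension, so it has measure zero in $G_i$. Given $\varepsilon>0$, choose $d_i\in G_i$ outside this set with $\|d_i\|\le\varepsilon$. For $y\in UK$ define

$$e_i(y)=\frac{J_i(P_iF_iy_i-d_i)}{\|P_iF_iy_i-d_i\|}.$$

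This unit vector is continuous in $y$, and $|\langle F_iy_i,e_i(y)\rangle|=|\langle d_i,e_i(y)\rangle|\le\varepsilon$.

Let $\Pi$ be the nearest point map onto $\Omega$, and let $\mathscr B$ be the closed ball of radius $(1+\kappa)\|F(0)\|$ in $UK$. Form the trial answer at $(\theta,e(y))$ and consider

$$(y,\theta)\longmapsto\big(\rho,\ \Pi(\theta_1+s_1h_1,\ \theta_2+s_2h_2)\big).$$

By Lemma 2.1 this is a continuous map of $\mathscr B\times\Omega$ into itself. Brouwer's theorem gives a fixed point, at which $|g_i|\le\varepsilon$. Let $\varepsilon\to0$. By compactness we obtain a pair $(\theta,e)$ with

$$g_1=g_2=0,\qquad\theta=\Pi(\theta_1+s_1h_1,\ \theta_2+s_2h_2).$$

Now (2.8) reads $h_i=(\vartheta_i-\theta_i)s_i$. If $s_ih_i>0$, the fixed point equation forces $\theta_i=\ell_i$, and then $s_ih_i\le0$. If $s_ih_i<0$, it forces $\theta_i=0$, and then $s_ih_i\ge0$. Therefore $s_ih_i=0$, and $h_i^2=(\vartheta_i-\theta_i)s_ih_i=0$. ∎

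We can now prove the main theorem. It is convenient to let a method return any vector of $H$.

**THEOREM 2.1.** *Suppose that $(T_0,b_0)$ satisfies (2.7), that*

$$\dim H_i\ge\max\{3k+1,\ \dim M_i+k+1\},\qquad i=1,2,$$

*and that $b\in H_2$ has $\|b\|=\|b_0\|$. For every deterministic method making $k$ calls there is an isometry $W=(W_1,W_2):M\to H$ with $W_2b_0=b$ and the following property. On the problem*

$$T=W_2T_0W_1^*,\qquad Tx=b,$$

*the output $\hat v$ satisfies $W^*\hat v\in K_k$ for some $t_j\in[0,\kappa_j-1]$, where $\kappa_j$ is the condition of the $j$th call.*

*Proof.* We construct the answers $(v^{(j)},r^{(j)})$, the numbers $t_j$, and $W$ on $K_j$ successively, beginning with $Wc=(0,b)$.

Suppose $j<k$ calls have been answered, so that the next call is determined. Let $Z_i\subset H_i$ be spanned by the $i$th components of $WK_j$ and of $v^{(1)},\dots,v^{(j)}$. Then $\dim Z_i\le2j+1$. Since $3j+4\le3k+1$, we can choose $G_i\perp Z_i$ whose dimension is the even one of $j+2$ and $j+3$. Apply Lemma 2.3 with $U=W|K_j$. Put $t_{j+1}=\theta_1\theta_2$, define $W=V$ on $K_{j+1}$, and give the trial answer to the method.

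After $k$ steps the output $\hat v$ is determined. Enlarge the spaces $Z_i$ by its components; then $\dim Z_i\le\dim(K_k\cap M_i)+k+1$. We may therefore extend $W$ to $M$ so that it maps $M_i\ominus(K_k\cap M_i)$ into $H_i\ominus Z_i$. This gives $W^*\hat v\in K_k$.

It remains to check that the answers were correct for $T$. All extensions made after step $j$ were orthogonal to $v^{(j)}$, so $W^*v^{(j)}=(W|K_j)^*v^{(j)}$. Since $S=WS_0W^*$, (2.9) gives $Sv^{(j)}=r^{(j)}$. Thus $v^{(j)}=F(Sv^{(j)})$ for the $j$th call $F$, as required. ∎

The theorem gives a bound for each individual model problem.

**COROLLARY 2.1.** *Let the conditions $\kappa_j$ be prescribed, and let $X$ be the space $X_k$ for $t_j=\kappa_j-1$. On the problem in Theorem 2.1, the output $\hat x\in H_1$ satisfies*

$$\|T\hat x-b\|\ge\min_{u\in X}\|T_0u-b_0\|,$$

*and, if $b_0\in\mathscr D(T_0^\dagger)$,*

$$\operatorname{dist}\big(\hat x,\ T^\dagger b+N(T)\big)\ge\min_{u\in X}\|u-T_0^\dagger b_0\|.$$

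*Proof.* The left sides are the norms of the residual and the error of the extrapolate $W_1^*\hat x$. Keep its numerator $P$ in (2.5) and increase each $t_j$ to $\kappa_j-1$. This gives an element of $X$ and does not increase $|f|$ anywhere on $[0,1]$. ∎

For distinct $\beta_j=1/(\kappa_j-1)$, the first bound is attained on every such copy of $(T_0,b_0)$ by the combination (1.2) of least residual. This is the aggregation method of [11, 12].

## 3. Operators with Closed Range

In this section and in Theorem 4.1 the conditions $\kappa_j$ are prescribed, $t_j=\kappa_j-1$ and $q=q_k$. The *minimax error* of a class of problems is the infimum, over all methods, of the supremum of the error on the class. We need a standard duality argument.

**LEMMA 3.1.** *Let $0<\lambda_0<\dots<\lambda_k\le1$ and $\omega_0,\dots,\omega_k>0$. Put*

$$l_i=\prod_{n\ne i}\frac{\lambda_n}{\lambda_n-\lambda_i},\qquad\Lambda=\sum_{i=0}^k\frac{|l_i|\,q(\lambda_i)}{\omega_i}.$$

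*There is a unit vector $z\in\mathbb R^{k+1}$ with no zero entry such that*

$$\sum_i z_i^2\omega_i^2f(\lambda_i)^2\ge\Lambda^{-2}$$

*for every residual function $f$. If some residual function satisfies $\omega_if(\lambda_i)=(-1)^iE$ for all $i$, then $E=1/\Lambda$.*

*Proof.* Let $z_i^2=|l_i|q(\lambda_i)/(\omega_i\Lambda)$. The sign of $l_i$ is $(-1)^i$, so Lagrange interpolation gives

$$1=P(0)=\sum_i l_iq(\lambda_i)f(\lambda_i)=\Lambda\sum_i(-1)^iz_i^2\omega_if(\lambda_i).$$

This proves the second assertion, and the Cauchy–Schwarz inequality gives the first. ∎

The model problem

$$T_0=\operatorname{diag}(\sqrt{\lambda_i}),\qquad x_0=(\omega_iz_i),\qquad b_0=T_0x_0\tag{3.1}$$

satisfies (2.7). By Corollary 2.1, if $\dim H_i\ge3k+1$, every method has error at least $1/\Lambda$ on some copy of it.

**THEOREM 3.1.** *Let $\chi>1$ and $\dim H_i\ge3k+1$. For deterministic methods with $k$ calls of conditions $\kappa_1,\dots,\kappa_k$, the minimax error of the class $\|T\|\le1$, $\|T^\dagger\|\le\chi$, $\|T^\dagger b\|\le1$ is (1.4). It is attained by an extrapolate with a fixed residual function.*

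*Proof.* We use the classical Chebyshev–Markov rational function (see [1]). Let $\sigma=\chi^{-2}$, and for $\sigma\le\lambda\le1$ put

$$y=\sqrt{\frac{\lambda-\sigma}{1-\lambda}},\qquad\gamma_j=\sqrt{\frac{1+t_j}{1+t_j\sigma}},\qquad\Phi=2\sum_{j=1}^k\arctan(\gamma_jy).\tag{3.2}$$

Then

$$\cos\Phi=\frac{\prod(1+i\gamma_jy)^2+\prod(1-i\gamma_jy)^2}{2\prod(1+\gamma_j^2y^2)},\qquad 1+\gamma_j^2y^2=\frac{(1-\sigma)(1+t_j\lambda)}{(1+t_j\sigma)(1-\lambda)}.$$

The numerator of $\cos\Phi$ has degree $k$ in $y^2$. Hence $\cos\Phi$ is a polynomial in $\lambda$ of degree at most $k$ divided by $q$. Its value at $\lambda=0$, that is, at $y=i\sqrt\sigma$, is

$$\cosh\Big(2\sum_j\operatorname{artanh}(\gamma_j\sqrt\sigma)\Big).$$

Since $\gamma_j^2\sigma/(1-\gamma_j^2\sigma)=\kappa_j/(\chi^2-1)$, this value is $1/E$, where $E$ is (1.4).

Thus $f=E\cos\Phi$ is a residual function with $|f|\le E$ on $[\sigma,1]$, which gives the upper bound. As $\lambda$ runs from $\sigma$ to $1$, $\Phi$ increases from $0$ to $k\pi$. The lower bound follows from (3.1) with $\omega_i=1$ and the nodes at which $\Phi=0,\pi,\dots,k\pi$. ∎

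Richardson's weights have worst-case error $\prod\beta_j/(\sigma+\beta_j)$ on this class. As all $\beta_j\to0$, the ratio of (1.4) to this number tends to $2((1-\sigma)/4)^k$. For fixed $k$ and $\chi$, the order obtained in [7] is therefore the best possible for all the methods considered here.

The next result concerns invertible operators, with the objective fixed and the penalty arbitrary.

**COROLLARY 3.1.** *Let $A$ be self-adjoint on a real Hilbert space of dimension at least $3k+2$, with $\chi^{-2}I\le A\le I$ and $\|A^{-1}b\|\le1$. Suppose a deterministic method learns about $A$ only by receiving, for $j=1,\dots,k$, the vectors $w$ and $Aw$, where $w$ minimizes $\frac12\langle Aw,w\rangle+\psi_j(w)$ and $\psi_j$ is an adaptively chosen $\beta_j$-strongly convex function. The minimax error in approximating $A^{-1}b$ is (1.4) with $\kappa_j=1+1/\beta_j$ and one additional term $\kappa_0=1$.*

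*Proof.* Successive shifted solutions, starting from $b$, produce every residual function $P/q$ with $\deg P\le k+1$. The function in Theorem 3.1 for $\kappa_0,\dots,\kappa_k$ gives the upper bound.

For the lower bound, take its $k+2$ nodes and the vector $z$ of Lemma 3.1. Put $A_0=\operatorname{diag}(\lambda_i)$, $b_0=A_0z$ and $T_0=(A_0-\sigma I)^{1/2}$, and consider the operators $A=\sigma I+TT^*$ on $H_2$. With $\mu_j=\sigma+\beta_j$, the $j$th minimization is performed by the call

$$F_1y=y/\mu_j,\qquad F_2y=(\sigma I+\partial\psi_j)^{-1}(\mu_jy),$$

and $Aw=\sigma w+\mu_jTx$. Theorem 2.1 yields a problem on which $A^{-1}b=W_2z$ and the output $\hat w$ satisfies $W_2^*\hat w\in Y_k$, with parameters $\tau_j\le1/\mu_j$.

Each factor $1+\tau_j(\lambda-\sigma)$ is a positive multiple of $1+\tau_j'\lambda$ with $0\le\tau_j'\le1/\beta_j$. Hence $z-W_2^*\hat w=f(A_0)z$, where $|f|\ge|P/q|$ on $[0,1]$, $\deg P\le k+1$ and $P(0)=1$. Lemma 3.1 completes the proof. ∎

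## 4. Operators with Arbitrary Range

We begin with the weakest smoothness condition used in [7].

**THEOREM 4.1.** *Let $\dim H_i\ge3k+1$. For deterministic methods with $k$ calls of conditions $\kappa_1,\dots,\kappa_k$, the minimax error of the class $\|T\|\le1$, $T^\dagger b=T^*z$, $\|z\|\le1$ is (1.5). It is attained by an extrapolate with a fixed residual function.*

*Proof.* Use (3.2) with $\sigma=0$, so that $\gamma_j=\sqrt{\kappa_j}$ and $y/\sqrt{1+y^2}=\sqrt\lambda$. Let $E$ be (1.5), and put

$$f(\lambda)=E\,\frac{\sin(\Phi+\arctan y)}{\sqrt\lambda}=E\,\frac{\operatorname{Im}\big[(1+iy)\prod(1+i\gamma_jy)^2\big]}{y\prod(1+\gamma_j^2y^2)}.\tag{4.1}$$

As before, $f=P/q$ with $\deg P\le k$. Letting $y\to0$ gives $f(0)=1$. The error of the corresponding extrapolate is at most $\max\sqrt\lambda\,|f(\lambda)|=E$.

The angle $\Phi+\arctan y$ increases from $0$ to $(k+\frac12)\pi$. Hence $\sqrt{\lambda_i}f(\lambda_i)=(-1)^iE$ at $k+1$ points of $(0,1]$. The lower bound follows from (3.1) with $\omega_i=\sqrt{\lambda_i}$. ∎

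For noisy data there are limits which do not depend on conditioning. A *call of condition $\infty$* will mean either a call of any finite condition, or a problem (1.3) in which $\psi$ has bounded sublevel sets and $\phi$ is bounded below and bounded on bounded sets. In the latter case (2.1) has a solution, and the answer is $(v,Sv)$ for any solution $v=(x,w)$. The worst case is then taken over this choice as well. The definition covers $\ell^1$ penalties, bounded constraint sets, and the misfits $\|Tx-b\|^p$, $p\ge1$.

**LEMMA 4.1.** *If $T_0$ is an invertible matrix, Theorem 2.1 holds for calls of condition $\infty$, with $t_j\in[0,\infty]$. For $t_j=\infty$ the factor $1+t_j\lambda$ is to be read as $\lambda$.*

*Proof.* Lemmas 2.2 and 2.3 remain valid if some earlier $t_i$ are infinite, since $q_j(-S_0^2)$ is still invertible. It suffices to answer one problem (1.3) of the new kind so that (2.9) holds, with $e_i\in G_i$.

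Replace $\psi$ by $\psi+\|\cdot\|^2/2n$, and $\phi$ by

$$\phi_n(y)=\min_{y'}\big\{\phi(y')+\tfrac n2\|y-y'\|^2\big\}.$$

After division by $n$ this is a call of finite condition. Apply Lemma 2.3, and undo the division by multiplying $w$ and $r_1$ by $n$, which preserves (2.9). We obtain $t^{(n)}$, $V_n$, $v_n=(x_n,w_n)$ and $r_n$ satisfying (2.9) and

$$r_{n,1}-x_n/n\in\partial\psi(x_n),\qquad -w_n\in\partial\phi(-r_{n,2}+w_n/n).\tag{4.2}$$

The vector $x_n$ minimizes the modified functional for some contraction $T_n$. Compare it with a fixed point of the domain of $\psi$. Since $\inf\phi\le\phi_n\le\phi$, the values $\psi(x_n)$ are bounded above, and so $x_n$ is bounded. The norm of $w_n=-\nabla\phi_n(T_nx_n)$ does not exceed that of any element of $\partial\phi(T_nx_n)$. Hence $w_n$ is bounded too.

Pass to a subsequence along which $t^{(n)}\to t\in[0,\infty]$, the vectors $\eta_i$ and $e_i$ converge, and $v_n\to v$ weakly. The space $K(t)$ is the image of a fixed space under $(1+t)(I-tS_0^2)^{-1}$, which is continuous and invertible on $[0,\infty]$. Therefore $K(t^{(n)})\to K(t)$, and the limits of $\eta_i$ and $e_i$ define an isometry $V$ on $K(t)$. It follows that $V_n^*v_n\to V^*v$ and $r_n\to r$ in norm, and (2.9) holds in the limit.

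The graph of a subdifferential is closed under weak convergence in one variable and strong convergence in the other. So (4.2) gives $r_1\in\partial\psi(x)$ and $-w\in\partial\phi(-r_2)$, as required. ∎

**THEOREM 4.2.** *Let $\nu>0$, $0<\delta\le1$, $1\le\kappa\le\infty$ and $\dim H_i\ge3k+2$. Consider the recovery of $x$ from $b$ on the class*

$$\|T\|\le1,\qquad x=(T^*T)^\nu z,\qquad\|z\|\le1,\qquad\|b-Tx\|\le\delta.$$

*For deterministic methods with $k$ calls of condition $\kappa$, the minimax error lies between two positive multiples of (1.6), with factors depending only on $\nu$. The upper bound is attained by an extrapolate.*

*Proof.* Let $C$ denote constants depending only on $\nu$.

*Upper bound.* Put $p=\lceil m\rceil$. For an integer $1\le n\le k/p$ and a finite $t\in[0,\kappa-1]$, let

$$f_0(\lambda)=\frac1{1+t\lambda}\Big(\frac{\sin n\varphi}{n\sin\varphi}\Big)^2,\qquad\sin^2\varphi=\frac{(1+t)\lambda}{1+t\lambda},\qquad\alpha=\frac1{n^2(1+t)}.$$

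The Fejér kernel here is a polynomial of degree $n-1$ in $\sin^2\varphi$, and it lies between $1-\frac13(n^2-1)\sin^2\varphi$ and $1$. Hence $f=f_0^p$ is a residual function for $np\le k$ calls, and

$$0\le f_0\le\min(1,\alpha/\lambda),\qquad 1-f_0\le\lambda/\alpha .$$

The error of its extrapolate is at most

$$\sup\lambda^\nu f(\lambda)+\delta\sup\frac{1-f(\lambda)}{\sqrt\lambda}\le\alpha^m+\delta\sqrt{p/\alpha}.$$

We can choose $n$ and $t$ so that $1/\alpha$ is within a factor $4p^2$ of $\min(\delta^{-2/(2m+1)},k^2\kappa)$. This gives the upper bound.

*Lower bound for $k\ge\nu$.* Let $T$ have rank one and singular value $\delta^{1/(2\nu+1)}$. Two opposite solutions of norm $\delta^{2\nu/(2\nu+1)}$ are consistent with $b=0$, which gives the first term of (1.6).

If $\kappa<\infty$, take the model problem in Theorem 3.1 with $\chi^2=1+k^2\kappa$, and multiply $x_0$ and $b_0$ by $\chi^{-2\nu}$. Its copies belong to the present class. Since $2k\operatorname{arsinh}(1/k)\le2$, the error on one of them is at least $(1+k^2\kappa)^{-\nu}\operatorname{sech}2$.

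*Lower bound for $k<\nu$.* Let $\lambda_i=(k+i)/2k$ for $0\le i\le k$. If $\kappa<\infty$, Lemma 3.1 with $\omega_i=\lambda_i^\nu$ has $\Lambda\le C\kappa^k$. This gives the second term of (1.6).

For the first term put $\alpha=\frac14\delta^{2/(2k+1)}$ and

$$T_0=\operatorname{diag}(\sqrt{\lambda_0},\dots,\sqrt{\lambda_k},\sqrt\alpha),\qquad x_0=\frac{(\lambda_0^\nu,\dots,\lambda_k^\nu,0)}{\sqrt{k+1}},\qquad b_0=T_0x_0+(0,\dots,0,\delta).$$

By Lemma 4.1 there is a copy of this problem, with $x=W_1x_0$, on which $W_1^*\hat x\in X_k$ for some $t_j\in[0,\infty]$. As in (2.5), associate with it $f=P/q_k$, $\deg P\le k$. If $E=\|\hat x-x\|$, the components of $W_1^*\hat x-x_0$ give

$$|f(\lambda_i)|\le CE\quad(0\le i\le k),\qquad|1-f(\alpha)|\le E\sqrt\alpha/\delta .$$

Interpolation at the $\lambda_i$ yields $|P(\alpha)|\le CE\,q_k(1)$. Whatever the $t_j$ are, $q_k(1)\le\alpha^{-k}q_k(\alpha)$. Therefore

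$$1\le|f(\alpha)|+|1-f(\alpha)|\le E\big(C\alpha^{-k}+\sqrt\alpha/\delta\big)\le CE\,\delta^{-2k/(2k+1)}.\qquad∎$$

Thus the optimal order $\delta^{2\nu/(2\nu+1)}$ is reached as $\delta\to0$ precisely when $k\ge\nu$ and $k\sqrt\kappa$ is at least of order $\delta^{-1/(2\nu+1)}$.

## 5. Randomized Methods

In Theorem 2.1 the copy of the model problem is fitted to the method. We now show that in high dimension a random copy serves almost as well, if the calls are answered to a positive tolerance. We have not proved this for exact answers.

An *$\varepsilon$-answer* to a call is a pair $(v,r)$ with

$$v=F(r),\qquad\|r-Sv\|\le\varepsilon\|v\|.$$

By (2.3), such a $v$ is within $\kappa\varepsilon\|v\|$ of the exact solution. A *solver* is a rule which produces an answer from $T$, $b$ and the calls made so far. Methods may now be randomized, and are assumed measurable.

**THEOREM 5.1.** *Let $M$ be finite dimensional, let $(T_0,b_0)$ satisfy (2.7), and let $x_0\in M_1$. Prescribe conditions $\kappa_j\le\kappa<\infty$, and put*

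$$D=\inf\{\operatorname{dist}(x_0,X_k):\ 0\le t_j\le\kappa_j-1\}.$$

*Let $H_1=H_2=\mathbb R^n$, $n\ge\dim M$, and $\|b\|=\|b_0\|$. Let $W$ be uniformly distributed among the isometries with $W_2b_0=b$, and let $T=W_2T_0W_1^*$. For $0<\varepsilon<1$ there is a solver which always gives $\varepsilon$-answers and for which every method with $k$ calls satisfies*

$$\Pr\{\|\hat x-W_1x_0\|\ge(1-\varepsilon)D\}\ge1-C\varepsilon^{-2}n^{-1/2}.$$

*Here $C$ depends only on $k$, $\kappa$ and $\dim M$.*

*Proof.* We may fix the random choices of the method and assume $n\ge2\dim M$. We first describe an ideal run.

After $j$ steps, the history consists of $t_1,\dots,t_j$ and $U=W|K_j$. It determines the previous answers and the next call $F$. Given the history, $W$ is uniformly distributed among the extensions of $U$. We shall choose $\theta$ from the history alone, put $t_{j+1}=\theta_1\theta_2$ and $e_i=W\eta_i(t_{j+1})$, and return the trial answer. Then $e_1$ and $e_2$ are independent and uniform on the unit spheres of $H_i\ominus(UK_j\cap H_i)$, and the same description holds after $j+1$ steps. The vectors $e_i$ are determined by $T$, $b$ and $t_1,\dots,t_{j+1}$, because $WS_0=SW$.

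If $F(0)=0$, take $\theta=0$; the trial answer is zero and is exact. Otherwise we may rescale so that $\|F(0)\|=1$. Expectations, also denoted by bars, are conditional on the history.

Fix $\theta$. By Lemma 2.1, $\|v\|\ge1/C$, and $v$, $\rho$, $s_i$, $h_i$ are bounded by $C$ and are $C$-Lipschitz in $e$. By the Poincaré inequality on a product of two spheres, $\rho$, $s_i$ and $h_i$ differ from their means by at most $Cn^{-1/2}$ in $L^2$. Consequently

$$\|g_i\|_{L^2}\le\|\langle F_i\bar\rho_i,e_i\rangle\|_{L^2}+\kappa\|\rho-\bar\rho\|_{L^2}\le Cn^{-1/2}.$$

The means are continuous in $\theta$. By Brouwer's theorem there is a solution of

$$\theta=\Pi\big(\theta_1+\mathbb E(s_1h_1),\ \theta_2+\mathbb E(s_2h_2)\big),$$

and we take the lexicographically least one. If $\mathbb E(s_ih_i)>0$, then $\theta_i=\ell_i$, and (2.8) gives $s_ih_i\le s_ig_i$. If $\mathbb E(s_ih_i)<0$, then $\theta_i=0$ and $s_ih_i\ge s_ig_i$. In every case $|\mathbb E(s_ih_i)|\le Cn^{-1/2}$, and so $|\bar s_i\bar h_i|\le Cn^{-1/2}$.

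From (2.8) we also have $|\bar h_i|\le\kappa|\bar s_i|+Cn^{-1/2}$. Multiplying by $|\bar h_i|$ gives $\bar h_i^2\le Cn^{-1/2}$, and hence $\mathbb E|h|^2\le Cn^{-1/2}$.

Let $\zeta=W^*v-V^*v$, the component of $W^*v$ orthogonal to $K_{j+1}$. Since $v$ is determined by the new history, $\mathbb E\|\zeta\|^2\le C/n$. Lemma 2.2 gives

$$\|r-Sv\|\le(1+\kappa)|h|+\|\zeta\|.$$

By Markov's inequality, all $k$ ideal answers are $\varepsilon$-answers, except with probability at most $C\varepsilon^{-2}n^{-1/2}$. The solver returns the ideal answers as long as they are $\varepsilon$-answers, and exact answers from the first failure onward.

Finally, write $x_0=x'+x''$ with $x'\in X_k$ and $x''\perp X_k$, so that $\|x''\|\ge D$. In the ideal run, $y=\hat x-W_1x'$ is determined by the final history, while $W_1x''$ is uniform on a sphere in a space of dimension $n-k$. If both vectors are nonzero, the squared cosine of the angle between them has mean at most $C/n$. Therefore

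$$\|y-W_1x''\|^2\ge(1-\varepsilon)\|x''\|^2$$

except with probability at most $C/(\varepsilon n)$. This completes the proof. ∎

The model problems of Theorems 3.1 and 4.1 have $D$ equal to (1.4) and (1.5). The last model problem in Theorem 4.2 has $D\ge\delta^{2k/(2k+1)}/C_\nu$ for every finite $\kappa$. So, with $\varepsilon$-answers and $n$ large, randomization improves none of these bounds by more than the factor $1-\varepsilon$, except with small probability.

For the two problems from Section 4, the operator may also be taken invertible. Replace its zero block, from $R(W_1)^\perp$ to $R(W_2)^\perp$, by an invertible block of norm at most $\varepsilon$. This leaves the solution, its source representation and the data unchanged, and turns $\varepsilon$-answers into $2\varepsilon$-answers.

## 6. Numerical Illustration

Suppose that two problems are allowed, with condition numbers $4$ and $9$. These correspond to $\beta_1=1/3$ and $\beta_2=1/8$. Formula (4.1) gives

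$$f(\lambda)=\frac{11-119\lambda+144\lambda^2}{11(1+3\lambda)(1+8\lambda)},$$

and (2.6) gives $a_1=-40/11$, $a_2=45/11$. The worst-case errors on the class of Theorem 4.1 are as follows.

| Approximation | Formula | Error |
|---|---|---|
| Tikhonov solution | $u(1/8)$ | $0.1768$ |
| Richardson's weights | $\big(8u(1/8)-3u(1/3)\big)/5$ | $0.1404$ |
| Optimal weights | $\big(45u(1/8)-40u(1/3)\big)/11$ | $1/11\approx0.0909$ |

By Theorem 4.1, no deterministic method using two convex problems with these condition numbers can guarantee an error below $1/11$, even for $7\times7$ matrices.
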